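# A made-up observation costs Student's $t$ at most two degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented $t$-intervals for a normal mean treat a prior guess as one more observation, and then recalibrate the multiplier numerically against the worst possible guess. We ask how many degrees of freedom are lost because that observation is not real. We show that the loss is at most two, for every sample size and every level $\alpha\le 2(1-\Phi(\sqrt3))\approx0.083$. Equivalently, a two-sided $t$-test stays valid when one observation is replaced by any value independent of the rest, provided its degrees of freedom are reduced by two. Both constants are sharp. As the sample grows, the loss tends to $2(z^2-3)/(z^2+1)$, where $z$ is the normal critical value. At any larger $\alpha$, or with two made-up observations, all but a bounded number of degrees of freedom are lost. The bound extends to balanced two-sample and factorial designs. We use these results to sharpen a recent limit theorem for augmented $t$-intervals, to correct its range of validity, and to prove a $\sqrt2$ rule for when they are shorter than Student's intervals.

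## 1 Introduction

Let $X_1,\dots,X_n$ be independent $\mathrm N(\mu,\sigma^2)$ observations, with both parameters unknown, and let $A$ be a guess of $\mu$ made before seeing them. Write $\hat\mu$ and $\hat\sigma$ for the sample mean and standard deviation of $X_1,\dots,X_n,A$, and put
$$T=\frac{\hat\mu-\mu}{\hat\sigma/\sqrt{n+1}}.\tag{1}$$
Gerard (2026) derived the *augmented $t$-interval* $\hat\mu\pm\eta\hat\sigma/\sqrt{n+1}$ from a Bayes factor, as an extension of the $n=1$ intervals of Blachman and Machol (1987). Its multiplier $\eta_{\alpha,n}$ is the smallest $\eta$ for which $\Pr(|T|>\eta)\le\alpha$ at every value of $\nu=(\mu-A)/\sigma$.

What does it cost that $A$ is not a real observation? A real one would make $T$ a Student variable on $n$ degrees of freedom. Averaging over $A\sim\mathrm N(\mu,\sigma^2)$ therefore shows that $\eta_{\alpha,n}\ge t_{1-\alpha/2,n}$. Allowing fractional degrees of freedom, we define the *cost* $\kappa_{\alpha,n}\in[0,n)$ by
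$$\eta_{\alpha,n}=t_{1-\alpha/2,\;n-\kappa_{\alpha,n}}.\tag{2}$$
Discarding $A$ costs exactly one degree of freedom. Keeping it could cost far more, since $A$ may be arbitrarily wrong. Our answer is that
$$\sup_{n}\ \sup_{\alpha\le\alpha_0}\kappa_{\alpha,n}=2,\qquad \alpha_0=2(1-\Phi(\sqrt3))\approx0.0833,\tag{3}$$
whereas $\kappa_{\alpha,n}=n-\mathcal O(1)$ for each $\alpha>\alpha_0$. Since $T$ is symmetric in its $n+1$ arguments, this also describes the ordinary $t$-test when one unidentified observation is an outlier.

What was known before? Gerard (2026) tabulates $\eta_{0.05,n}$ and states that $\eta_{\alpha,n}=t_{1-\alpha/2,n-1}+\mathcal O(n^{-1/2})$. The effect of outliers on the $t$-test has been studied by varying one point of a fixed sample (Grimmett and Ridenhour, 1996) and by simulation (Zumbo and Jennings, 2002). The closest finite-sample theorem we know is that of Bakirov and Székely (2006); see also Székely (2006). They show that Student's critical values for $n+1$ observations remain valid above $\sqrt{3n/(n-2)}$ when all the observations are independent normal scale mixtures centered at $\mu$. We meet the same threshold, but a fixed $A\ne\mu$ is not such a mixture, and it can inflate the error. Finally, Kaplan and Liu (2025) find numerically that a biased normal estimator, plus or minus $z$ times its known root mean squared error, keeps its coverage at confidence levels above 91.7%. This is the $n=\infty$ form of our problem. One degree of freedom changes a quantile by order $n^{-2}$, so the cost cannot be read from that limit.

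Section 2 bounds the cost and finds its limits. Section 3 treats larger $\alpha$, more augmentation, and other designs. Section 4 applies the results to interval widths, and Section 5 lists what remains open. Proofs are in the Supplementary Material. Throughout, $T_d$ is a Student variable on $d$ degrees of freedom, $Z$ is standard normal, and $z=\Phi^{-1}(1-\alpha/2)$.

## 2 The cost of one made-up observation

### 2.1 A conditional error probability

Our strategy is to condition on the size of $A-\mu$ relative to the real errors, which leaves a function of two variables. Following Efron (1969), we work with self-normalized sums. Let
$$U=\frac{\sum_i(X_i-\mu)}{\sqrt{\sum_i(X_i-\mu)^2}},\qquad \tau=\frac{A-\mu}{\sqrt{(A-\mu)^2+\sum_i(X_i-\mu)^2}}.$$
For $n\ge2$, the variable $U$ has density $f(s)=C_n(1-s^2/n)^{(n-3)/2}$ on $|s|<\sqrt n$, and $(n-1)U^2/(n-U^2)$ is distributed as $T_{n-1}^2$. Write $\bar F(s)=\Pr(U>s)$.

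**Lemma 1.** *Let $A$ be independent of the $X_i$, and let $x=\eta\sqrt{(n+1)/(n+\eta^2)}$. Then $\Pr(|T|>\eta)=\mathrm E\,G(|\tau|,x)$, where*
$$G(\tau,x)=\bar F\left(\frac{x-\tau}{\sqrt{1-\tau^2}}\right)+\bar F\left(\frac{x+\tau}{\sqrt{1-\tau^2}}\right).\tag{4}$$

*Proof.* The self-normalized sum of all $n+1$ values is $R=\sqrt{1-\tau^2}\,U+\tau$, and $T^2=nR^2/(n+1-R^2)$. The variable $U$ is symmetric. It depends only on the direction of the error vector, so it is independent of $\tau$. ∎

### 2.2 At most two degrees of freedom

Maximizing (4) over $\tau$ gives our main theorem.

**Theorem 1.** *Let $n\ge3$, and let $A$ be any constant, or any random variable independent of $X_1,\dots,X_n$. Then*
$$\Pr(|T|>\eta)\le\Pr(|T_{n-2}|>\eta)\quad\text{for all }\eta\ge\sqrt{3n/(n-2)}.\tag{5}$$
*Consequently, for all $\alpha\le\alpha_0$,*
$$t_{1-\alpha/2,n}\le\eta_{\alpha,n}\le t_{1-\alpha/2,n-2}.\tag{6}$$

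The threshold in (5) corresponds to $x=\sqrt3$. We first check the inequality on that line. We then show that the excess of $G$ over the Student tail cannot have an interior maximum beyond it.

*Note 1.* The proof of (5) uses normality only through Lemma 1. So (5) holds for any spherically symmetric error vector without an atom at zero.

*Note 2.* Independence is needed. Choosing $A$ after seeing the data can raise $R^2$ to $U^2+1$, an effect that does not vanish as $n$ grows.

### 2.3 The limiting cost

For large $n$ the cost has a simple form. To the order shown below, the worst guess lies $\sqrt3$ standard deviations from the mean.

**Theorem 2.** *For fixed $\alpha\le\alpha_0$, as $n\to\infty$,*
$$\eta_{\alpha,n}=t_{1-\alpha/2,n-1}+\frac{z(z^2-7)}{4n^2}+\mathcal O(n^{-3}),\qquad
\kappa_{\alpha,n}=\frac{2(z^2-3)}{z^2+1}+\mathcal O(n^{-1}).\tag{7}$$

The limiting cost is $0$ at $\alpha_0$, $0.35$ at $\alpha=0.05$, $0.95$ at $\alpha=0.01$, and $1.32$ at $\alpha=0.001$. It increases to $2$ as $\alpha\to0$. This and (6) prove (3), since $\kappa_{\alpha,n}<n$ covers $n\le2$.

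Taking the limits in the other order gives a different answer.

**Theorem 3.** *For fixed $n\ge1$, as $\alpha\to0$, we have $\kappa_{\alpha,n}\to0$ and*
$$\left(\frac{\eta_{\alpha,n}}{t_{1-\alpha/2,n}}\right)^n\to\frac{(n+1)^{(n+1)/2}}{e^{n/2}\,\mathrm E|Z|^n}.$$

For $n=1$ this is the tail approximation of Blachman and Machol (1987). For $n\ge2$ it says that the augmented interval has width of order $\alpha^{-1/n}$, against $\alpha^{-1/(n-1)}$ for Student's interval.

## 3 Extensions

### 3.1 Larger $\alpha$ and more augmentation

Let $\eta^{(m)}_{\alpha,n}$ be the smallest valid multiplier when $m$ copies of $A$ are added to the sample. The next theorem shows that neither the level nor the number of made-up observations in Theorem 1 can be increased.

**Theorem 4.** *If $m=1$ and $\alpha>\alpha_0$, or if $m\ge2$ and $\alpha\in(0,1)$, then $\liminf_{n}\eta^{(m)}_{\alpha,n}>z$.*

In these cases the degrees of freedom that remain are bounded, however large the sample.

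*Note 3.* Theorem 9 of Gerard (2026) states the $\mathcal O(n^{-1/2})$ approximation with no restriction on $\alpha$. Theorem 2 improves its error to $\mathcal O(n^{-2})$ for $\alpha\le\alpha_0$, and Theorem 4 shows that it fails for $\alpha>\alpha_0$. The argument given there holds $\nu$ fixed, whereas the failure occurs at $\nu$ of order $\sqrt n$.

*Note 4.* For $\alpha<1/2$, the proof also gives $\liminf_n\eta^{(m)}_{\alpha,n}\ge\{m+\Phi^{-1}(1-\alpha)^2\}^{1/2}$. At $m=2$ and $\alpha=0.05$ this is $2.169$, which exceeds $t_{0.975,13}$.

### 3.2 Balanced designs

Consider the $t$-statistic for the true value of one coefficient in a full-rank linear model with $n\ge3$ residual degrees of freedom. Suppose that the errors are independent, and are $\mathrm N(0,\sigma^2)$ except that the error of case $j$ has an arbitrary distribution. Let $h_1$ and $h_0$ be the leverages of case $j$ with and without the tested column.

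**Corollary 1.** *If $(h_1-h_0)/(1-h_0)=1/(n+1)$, then this $t$-statistic satisfies (5).*

With $M$ cases and $k$ orthogonal columns of $\pm1$ entries, we have $h_1=k/M$, $h_0=(k-1)/M$ and $n=M-k$. The condition then holds for every $j$. This covers two-level orthogonal factorials and the pooled two-sample test with equal group sizes.

## 4 Multipliers and widths of augmented $t$-intervals

Table 1 compares our results with the multipliers computed by Gerard (2026). The upper bound is loose at $n=3$ and within 3% at $n=10$. Approximation (7) is already accurate at $n=5$.

| $n$ | 3 | 4 | 5 | 6 | 10 | 30 |
|---|---|---|---|---|---|---|
| Lower bound (6) | 3.18 | 2.78 | 2.57 | 2.45 | 2.23 | 2.04 |
| Computed $\eta_{0.05,n}$ | 3.75 | 3.04 | 2.71 | 2.53 | 2.25 | 2.04 |
| Approximation (7) | 4.13 | 3.09 | 2.71 | 2.53 | 2.25 | 2.04 |
| Upper bound (6) | 12.71 | 4.30 | 3.18 | 2.78 | 2.31 | 2.05 |

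*Table 1: Multipliers of 95% augmented $t$-intervals.*

By Theorem 10 of Gerard (2026), the ratio of the expected squared widths of the augmented and Student intervals is
$$\frac{n(n+\nu^2)}{(n+1)^2}\cdot\frac{\eta_{\alpha,n}^2}{t_{1-\alpha/2,n-1}^2}.\tag{8}$$
A plot in that paper suggests that, for large $n$, the ratio is below one when $|\nu|<\sqrt2$. This turns out to be true exactly for $\alpha\le\alpha_0$.

**Corollary 2.** *For $\alpha\le\alpha_0$, the ratio (8) is below one if and only if $\nu^2$ is below a threshold equal to $2+(9-z^2)/(2n)+\mathcal O(n^{-2})$. For $\alpha>\alpha_0$ and all large $n$, it exceeds one at every $\nu$.*

*Proof.* Substitute Theorems 2 and 4 into (8). ∎

## 5 Discussion

We showed that one arbitrary, independent observation costs a two-sided $t$-procedure at most two degrees of freedom at the usual levels. A valid augmented $t$-interval can therefore be read from an ordinary $t$-table.

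Is one degree of freedom always enough at 95%? Theorem 2 shows that it is for all large $n$ whenever $3\le z^2<7$, a range that includes 95% and 99%. The tabulated 95% multipliers agree for $2\le n\le10$. We have not proved the statement for every $n$. Maximizing (4) over $\tau$ cannot prove it, because at $n=8$ this gives the multiplier $2.370$, while $t_{0.975,7}=2.365$. We also do not know whether Theorem 1 holds when the real observations have unequal variances.

---

# Supplementary Material

## S1 Elementary inequalities

Part (iii) of the first lemma is a finite-$p$ form of the classical hyperbolic Cusa–Huygens inequality.

**Lemma S1.** *Let $a>0$.*

*(i) If $0<p\le5/2$, then $\tanh pa/\tanh a\ge p-\frac{p+2}{3}\tanh^2pa$.*

*(ii) If $p\ge1$, then $p^2(\coth^2pa-2/3)\ge\coth^2a-2/3$.*

*(iii) If $p\ge3$, then $\displaystyle 1\ge\frac{p\sinh a}{\sinh pa}\ge\frac12\left(3-\frac{p\tanh a}{\tanh pa}\right)$.*

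*Proof.* (i) For $p\le1$, use the concavity of $\tanh$. For $p\ge1$,
$$\tanh pa-\tanh a\ge(p-1)a\,(1-\tanh^2pa)\ge(p-1)\tanh a\,(1-\tanh^2pa),$$
and $p-1\le(p+2)/3$.

(ii) The derivative of $a^2(\coth^2a-2/3)$ has the sign of $\sinh a-a\cosh a+\frac13\sinh^3a$. This expression vanishes at zero and has derivative $\sinh a\,(\sinh a\cosh a-a)>0$.

(iii) The first inequality is the convexity of $\sinh$. After multiplication by $4\cosh a\sinh pa$, the second becomes
$$4p\,\psi(4)+(p-3)(p+1)\,\psi((p+1)^2)\ge(p+3)(p-1)\,\psi((p-1)^2),$$
where $\psi(s)=\sinh(a\sqrt s)/\sqrt s$ is convex by its power series. This is Jensen's inequality, because $4p+(p-3)(p+1)=(p+3)(p-1)$ and $16p+(p-3)(p+1)^3=(p+3)(p-1)^3$. ∎

**Lemma S2.** *(i) Let $d>1$ and $c,c'>0$. If $(1+c)^d\ge(1+c')^{d-1}$, then $\Pr(T_d^2>dc)\le\Pr(T_{d-1}^2>(d-1)c')$.*

*(ii) For all $d>0$, $\Pr(T_d^2>3+6/d)\ge\alpha_0$.*

*Proof.* The formula of Craig (1991) says that $\Pr(Z^2>s)=\mathrm E\,e^{-sB/2}$, where $B$ has density $1/(\pi b\sqrt{b-1})$ on $b>1$. Integrating over a chi-squared variable gives $\Pr(T_d^2>dc)=\mathrm E(1+cB)^{-d/2}$.

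(i) The function $(1+cb)^{d/(d-1)}-1-c'b$ is convex in $b$, zero at $0$, and nonnegative at $1$. It is therefore nonnegative for $b\ge1$.

(ii) Put $h=1/d$, $c=3h+6h^2$ and $\psi(b)=\log(1+cb)/b=\int_0^c(1+sb)^{-1}\mathrm ds$. From $e^s\ge1+s$,
$$\mathrm E(1+cB)^{-d/2}-\alpha_0\ge\tfrac12\,\mathrm E\big[Be^{-3B/2}\{3-d\,\psi(B)\}\big].$$
Weighting the law of $B$ by $Be^{-3B/2}$ gives the law of $1+Z^2/3$. So it suffices to show that $\mathrm E\,\psi(1+Z^2/3)\le3h$.

Since $\psi'''<0$, on $b\ge1$ the function $\psi$ lies below the quadratic that matches $\psi(1)$, $\psi(2)$ and $\psi'(2)$. The first two moments of $1+Z^2/3$ are those of the law with mass $2/3$ at $1$ and $1/3$ at $2$. Hence
$$\mathrm E\,\psi(1+Z^2/3)\le\tfrac23\log(1+c)+\tfrac16\log(1+2c).$$
The right side vanishes at $h=0$, and its derivative in $h$ is $(1+4h)(3+5c)/\{(1+c)(1+2c)\}$. This is at most $3$ if and only if $20hc\le24h^2+6c^2$, which holds by the AM–GM inequality. ∎

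## S2 Properties of the conditional error probability

Let $n\ge3$ and $0\le\tau<1$. We use the abbreviations
$$N=n+1,\quad q=n-3,\quad p=q/2,\quad w=x^2,\quad y=N\tau^2,\quad v=x\tau,\quad D=n-w-y,$$
so that $wy=Nv^2$. Let $P_\pm=(D\pm2v)^p$ when $D\pm2v>0$, and $P_\pm=0$ otherwise. Differentiating (4) gives
$$\rho:=-G_x=\frac{C_n(P_++P_-)}{n^p(1-\tau^2)^{p+1/2}},\qquad G_\tau=\frac{\rho\,(\Theta-v)}{1-\tau^2},\qquad\Theta=\frac{P_+-P_-}{P_++P_-},\tag{S1}$$
with $G_\tau=0$ where $\rho=0$. Since $\Theta\le1$, $G$ is nonincreasing in $\tau$ for $v\ge1$. When $D>2v$,
$$\Theta=\tanh pa,\quad\text{where }\tanh a=2v/D.\tag{S2}$$
For $x>1$, $G$ vanishes near $\tau=1$, and we set $G(1,x)=0$.

In terms of $x$, the right side of (5) is $Q(x)=\Pr\{T_{n-2}^2>nw/(N-w)\}$. We set $Q(\sqrt N)=0$. The Student density gives
$$-Q'(x)\propto(N-w)^{p-1/2}\{N(n-2)+2w\}^{-p-1}.\tag{S3}$$

We first locate the worst value of $\tau$.

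**Lemma S3.** *Let $3<w<N$, and let $\tau$ maximize $G(\cdot,x)$. Then $0<\tau<1$, $\rho>0$, $\Theta=v$, and one of the following holds:*

*(a) $v=1$ and $D\le2$, with $D<2$ if $n\le8$;*

*(b) $v<1$, $D>2v$ and $n\ge9$.*

*In both cases $G$ is twice continuously differentiable near $(\tau,x)$.*

*Proof.* The maximum is at least $G(1/x,x)\ge\bar F(\sqrt{w-1})>0$, so $\tau<1$ and $P_+>0$. If $\tau=0$, then $w<n$. But then $\Theta/v\to q/(n-w)>1$ as $\tau\downarrow0$, so $G$ increases near zero. Thus $\tau>0$ and $\Theta=v$.

If $v=1$, then $P_-=0$, so $D\le2$. For $N\le9$ we have $w+N/w>3+N/3\ge N-3$, which gives $D<2$.

If $v<1$, then $D>2v$. This forces $n>w>3$, so $p>0$. Suppose that $n\le8$. By (S2), $D=2\tanh pa/\tanh a$, so Lemma S1(i) gives
$$(w-3)(y-3)=Nv^2+3(D-q)\ge0.$$
Then $y\ge3$ and $Nv^2=wy>9\ge N$, contradicting $v<1$.

Smoothness follows because $D=2v$ can occur only when $p\ge3$. ∎

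Next we check the inequality on the boundary.

**Lemma S4.** *$G(\tau,\sqrt3)\le Q(\sqrt3)$ for all $\tau\in[0,1]$.*

*Proof.* For $n\le8$, Lemma S3 gives $\max_\tau G=\bar F(\sqrt{w-1})$ when $w>3$, and so also at $w=3$ by continuity. The closed forms of the Student distribution function (Abramowitz and Stegun, 1964, 26.7.3–4) give the following values.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\bar F(\sqrt2)$ | .0918 | .0908 | .0889 | .0873 | .0862 | .0852 |
| $Q(\sqrt3)$ | .2048 | .1340 | .1114 | .1012 | .0957 | .0924 |

Now let $n\ge9$, so that $q\ge6$. We need only consider $v\le1$, where $D=q-Nv^2/3>2v$. We bound the two factors of $G_\tau$, integrate, and compare the result with $Q$. Put $f_0=f(\sqrt3)=C_n(q/n)^p$.

*The factor $\rho$.* We have $D+2v=q(1-v^2/3)(1+k/p)$, where $k=v(3-2v)/(3-v^2)$. Also $P_++P_-=2P_+/(1+\Theta)$. Wherever $\Theta\ge v$, it follows that
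$$\frac{\rho}{2f_0}\le\frac{e^{k}}{(1+v)\sqrt{1-v^2/3}}\le\sqrt{3e/8}<1.01.$$
The second step holds because the middle expression has logarithmic derivative $2v^3(1-v)/\{(3-v^2)^2(1+v)\}\ge0$.

*The factor $\Theta-v$.* Lemma S1(ii) and (S2) give $v^2/\Theta^2\ge1-\zeta$, where
$$\zeta=b_1v^2-b_2v^4,\qquad b_1=\frac{8(q+1)}{3q^2},\qquad b_2=\frac{(q+4)^2}{9q^2}.$$
Here $\zeta\le b_1^2/(4b_2)=\{4(q+1)/(q(q+4))\}^2\le49/225$. By convexity, $(1-\zeta)^{-1/2}-1\le0.601\,\zeta$ on $[0,49/225]$. So $\Theta-v\le0.601\,v\,\zeta_+$.

*Integration.* Put $s=v^2$ and use $(1-s/3)^{-1}\le1+s/2$ on $[0,1]$. Then (S1) gives
$$G(\tau,\sqrt3)-G(0,\sqrt3)\le\frac{0.61f_0}{\sqrt3}J,\qquad J=\int_0^1(1+s/2)(b_1s-b_2s^2)_+\,\mathrm ds.$$
For $6\le q\le16$ we have $b_1\ge b_2$, so $J=2b_1/3-11b_2/24$ and
$$216\,n^2J=-11q^2+230q+1885+3912/q+1872/q^2.$$
This equals $3573$ at $q=6$. It is decreasing, since $22q+3912/q^2\ge3(121\cdot3912)^{1/3}>230$. For $q\ge17$ we have $b_1<b_2$, and
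$$n^2J=\frac{n^2b_1^3}{6b_2^2}\left(1+\frac{b_1}{4b_2}\right)\le320\left\{\frac{(q+1)(q+3)}{q(q+4)}\right\}^2\frac{q+1}{(q+4)^2}\le\frac{320(1.01)^2}{21}<16.$$
In both ranges $0.61J<10.1/n^2$. Let $x_0=\sqrt{3-10.1/n^2}$. Since $f$ decreases on $[0,\sqrt3]$, we have $2\bar F(x_0)-2\bar F(\sqrt3)\ge f_0(3-x_0^2)/\sqrt3$. Therefore $G(\tau,\sqrt3)\le2\bar F(x_0)$.

*Comparison.* Put $h=1/n$. Then $2\bar F(x_0)=\Pr\{T_{n-1}^2>(n-1)c\}$ and $Q(\sqrt3)=\Pr\{T_{n-2}^2>(n-2)c'\}$, where
$$1+c=\frac1{1-3h+10.1h^3},\qquad1+c'=\frac{1-h+4h^2}{(1-2h)^2}.$$
We have $\log(1+c)\ge-\log(1-3h)-10.1h^3/(1-3h)$, and $(1-h)/(1-3h)\le1+3h$ for $h\le1/9$. By Lemma S2(i), it is enough to show that
$$\Lambda:=-(n-1)\log(1-3h)-(n-2)\log(1+c')\ge10.1h^2(1+3h).$$
Write $\log(1+c')=\sum_{j\ge1}\ell_jh^j$. The first five coefficients are $3,\ 15/2,\ 9,\ 15/4,\ 3/5$. The zeros of $1-h+4h^2$ have modulus $1/2$, so $0\le\ell_j\le2^{j+2}/j$. The constant term of $\Lambda$ is zero, and the coefficient of $h^j$ is
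$$\frac{3^j(2-1/j)}{j+1}-\ell_{j+1}+2\ell_j.$$
This equals $0,\ 10.5,\ 25.5,\ 35.25$ for $j=1,\dots,4$. It is nonnegative for $j\ge5$, because then $1.8\cdot3^j\ge2^{j+3}$. Hence
$$\Lambda-10.1h^2(1+3h)\ge h^2(0.4-4.8h+35.25h^2)>0,$$
as the quadratic has negative discriminant. ∎

## S3 Proofs of results

### Theorem 1

*Proof.* By Lemma 1, (5) follows if $H=G-Q\le0$ on $[0,1]\times[\sqrt3,\sqrt N]$. Suppose instead that the continuous function $H$ has a positive maximum at $(\tau,x)$. Lemma S4 excludes $w=3$, and $H=0$ when $w=N$. So Lemma S3 applies. In particular the point is interior, $Q'=-\rho$, and the Hessian of $H$ is negative semidefinite. We show that this is impossible.

*The Hessian.* Put $\xi=0$ in case (a) of Lemma S3, and $\xi=q(1-v^2)/(D^2-4v^2)$ in case (b). Define
$$K=1-\xi(D+2y),\quad L=1-\xi(D+2w),\quad\lambda=\frac{2N(w-1)}{N(n-2)+2w},\quad\gamma=\frac{y(N-w)}{w(N-y)}.$$
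At our point $\mathrm d\Theta=\xi(D\,\mathrm dv-v\,\mathrm dD)$. This follows from (S2) in case (b), and from $P_-=0$ and $\mathrm dP_-=0$ in case (a). So (S1) gives
$$H_{\tau\tau}=-\frac{\rho xK}{1-\tau^2},\qquad H_{\tau x}=-\frac{\rho\tau L}{1-\tau^2}.$$
To find $H_{xx}$, use $P_\pm/(P_++P_-)=(1\pm v)/2$, together with $\partial_x(D\pm2v)=-2x(1\mp v/w)$ and the identity
$$(N-w)(1\mp v/w)=(D\pm2v)+(1\mp v)(1\mp y/v).$$
These and (S3) give
$$\frac{N-w}{x}\,\frac{\rho_x}{\rho}=K-q-1,\qquad\frac{N-w}{x}\,\frac{Q''}{Q'}=\lambda-q-1.$$
Thus $H_{xx}=\rho x(\lambda-K)/(N-w)$. Negative semidefiniteness now implies
$$K\ge\lambda>0,\qquad K(K-\lambda)\ge\gamma L^2.\tag{S4}$$

*First reductions.* If $w\ge N/2$, then $\lambda\ge1\ge K$. So $K=\lambda=1$, $\xi=0$ and $L=1$, which contradicts (S4). If $y\ge w$, then $L\ge K$ and $\gamma\ge1$, which again contradicts (S4). Hence $y<w<N/2$. It follows that $q=N-4>0$ and
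$$\frac{q\lambda}{2}>\lambda_0:=\frac{(w-1)(N-4)}{N-2}.\tag{S5}$$
Since $v\le1$, we also have $N\ge wy$, and so
$$D\ge(w-1)(y-1)-2,\tag{S6}$$
with equality in case (a).

*A bound on $K$.* Put $\omega=q\xi$ and $u=w+y-3=q-D$. Then $qK/2=\{u+D(1-\omega)\}/2-\omega y$. Let $\mathcal R$ be the region where $y>2$ and $w>2y+1$. We claim that $0\le\omega\le1$ and
$$\frac{qK}{2}\le u-\omega y-\varepsilon,\qquad\text{where }\varepsilon=\frac{u^2}{8D}\text{ on }\mathcal R\text{ and }\varepsilon=0\text{ elsewhere.}\tag{S7}$$

In case (a), $\omega=0$ and $y=N/w>2$. Then $u>2\ge D$, and (S6) gives $w<5$. So the point is outside $\mathcal R$, and (S7) holds.

In case (b), put $r=u/(2D)$. By (S2), $\sqrt\omega=p\sinh a/\sinh pa$ and $q/D=p\tanh a/\tanh pa$. So Lemma S1(iii) reads $1\ge\sqrt\omega\ge1-r$. If $r\le1$, this gives $D(1-\omega)\le u-u^2/(4D)$. If $r>1$, then $D(1-\omega)\le D<u$. On $\mathcal R$ we have $r<1$, because (S6) gives
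$$2D-u\ge w(2y-3)-3y+1>7(y-2)>0.$$
This proves (S7). It also shows that $\omega\ge(1-r)^2$ on $\mathcal R$.

*An algebraic inequality.* Substituting $L^2\ge2KL-K^2$ into (S4) gives
$$\lambda\le(1+\gamma)K-2\gamma L=\frac{w-y}{w(N-y)}\{NK+4\xi y(N-w)\}.$$
Multiply by $q/2$, and use (S5), (S7) and $\omega\le1$. We obtain
$$\Delta:=w(N-y)\lambda_0-(w-y)\{Nu+y(N-2w)\}<-(w-y)N\varepsilon\le0.\tag{S8}$$
With $g=(y-2)(w-2y-1)$, expanding shows that
$$\Delta=2(N-2w)-g(N-w)-2w(y-2)\frac{N-w-1}{N-2}.\tag{S9}$$
If $y>2$ and $g\le2$, then (S9) and $N\ge wy$ give
$$\Delta\ge(2-g)(N-w)-2w(y-1)\ge-g\,w(y-1).\tag{S10}$$
We reach a contradiction in each of four cases.

*Case 1: $y\le2$.* Here $wy<N$, so (b) holds and $N\ge10$. By (S9), $\Delta\ge2(N-2w)-g(N-w)$, which is nonnegative if $g\le0$. If $g>0$, then $w<5$, and the AM–GM inequality gives
$$g\le\frac{(5-w)^2}{8}\le\frac{2(5-w)}{5}\le\frac{2(N-2w)}{N}.$$
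So $\Delta\ge0$ again, contradicting (S8).

*Case 2: $y>2$ and $w\le2y+1$.* Here $g\le0$, so (S10) contradicts (S8).

*Case 3: the point is in $\mathcal R$ and $u\le8$.* Write $u-4=(w-2y-1)+3(y-2)$, a sum of two positive terms. This gives $y<10/3$ and $g\le(u-4)^2/12\le u^2/48<2$. Also $w<2(w-y)$. By (S10) and $N>D$,
$$\Delta\ge-\tfrac7{72}(w-y)u^2>-(w-y)N\varepsilon,$$
contradicting (S8).

*Case 4: the point is in $\mathcal R$ and $u>8$.* From $K\ge\lambda$, (S5) and (S7),
$$w-1-\frac{2(w-1)}{N-2}=\lambda_0<u-y(1-r)^2-\frac{ur}4.$$
Since $N-2>(w-1)y$ and $u>8$, this implies
$$2<2(y-1)r-yr^2+2/y.\tag{S11}$$
If $y\le3$, maximizing over $r$ bounds the right side by $y-2+3/y\le2$. If $y>3$, then (S6) gives $2D-uy\ge w(y-2)-y^2+y-2$. For $y\le4$ this is at least $2(y-3)(4-y)\ge0$, because $w>11-y$. For $y\ge4$ it is at least $y^2-2y-4>0$, because $w>2y+1$. So $r\le1/y$, and the right side of (S11) is again at most $2$.

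This proves (5). For $\alpha\le\alpha_0$, Lemma S2(ii) gives $t_{1-\alpha/2,n-2}^2\ge3n/(n-2)$, so (5) yields the upper bound in (6). The lower bound was shown in Section 1. ∎

### Theorem 2

*Proof.* Take $\eta=\eta_{\alpha,n}$. By (6), $\eta=z+\mathcal O(1/n)$ and $w=z^2+\mathcal O(1/n)$. The worst-case error is continuous in $\eta>1$, by the uniform continuity of $G$, so it equals $\alpha$ at this $\eta$.

We first show that the worst $y$ is bounded. For $v<1$ and large $n$ we have $D\ge n/2$ and
$$\frac Dq=1-\frac{v^2}w-\frac{w-3+4v^2/w}{q}.$$
Comparing power series gives $\operatorname{artanh}v\ge v\{(1-v^2/3)^{-1}+4v^4/45\}$. So, by (S2), uniformly in $0<v<1$,
$$\frac{\operatorname{artanh}\Theta-\operatorname{artanh}v}{v}\le\frac1{1-v^2/w}-\frac1{1-v^2/3}-\frac{4v^4}{45}+\mathcal O\left(\frac{|w-3|+v^2}{n}\right).$$
If $z^2>3$, the right side is at most $-(1/3-1/w)v^2+\mathcal O(1/n)$. If $z^2=3$, it is $-4v^4/45+\mathcal O(v^2/n+n^{-2})$. Either way, it is negative once $nv^2$ exceeds a constant. Hence $G$ is maximized in a range $y\le y_0$, where $y_0\ge4$ does not depend on $n$.

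Uniformly in that range, $\rho=2\phi(z)+\mathcal O(1/n)$ and
$$\Theta-v=v\left\{\frac{(w-3)(3-y)}{3n}+\mathcal O(n^{-2})\right\}.$$
Since $v\,\mathrm d\tau=x\,\mathrm dy/(2N)$, integrating (S1) gives
$$G(\tau,x)=G(0,x)+\frac{z(z^2-3)\phi(z)}{n^2}\left\{\frac32-\frac{(y-3)^2}{6}\right\}+\mathcal O(n^{-3}).$$
Setting $y=3$ bounds the error from above for every $\nu$. This bound is attained, up to $\mathcal O(n^{-3})$, at $\nu^2=3$. Indeed, then $y=3N/(3+\chi^2_n)$, so $\Pr(y>4)$ is exponentially small and $\mathrm E[(y-3)^2;\,y\le4]=\mathcal O(1/n)$.

Next,
$$G(0,x)=\Pr\left(T_{n-1}^2>\frac{\eta^2(n^2-1)}{n^2-\eta^2}\right)=\Pr(|T_{n-1}|>\eta)-\frac{z(z^2-1)\phi(z)}{n^2}+\mathcal O(n^{-3}).$$
Combining these expansions gives
$$\alpha=\Pr(|T_{n-1}|>\eta)+\frac{z(z^2-7)\phi(z)}{2n^2}+\mathcal O(n^{-3}),$$
which inverts to the first part of (7).

Finally, $t_{1-\alpha/2,d}=z+(z^3+z)/(4d)+g_2(z)/d^2+\mathcal O(d^{-3})$ for a polynomial $g_2$ (Abramowitz and Stegun, 1964, 26.7.5). Since $0\le\kappa_{\alpha,n}\le2$, this gives
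$$\eta-t_{1-\alpha/2,n-1}=(\kappa_{\alpha,n}-1)\frac{z^3+z}{4n^2}+\mathcal O(n^{-3}),$$
and the second part follows. ∎

### Theorem 3

*Proof.* For $\nu\ne0$, the variables $(X_i-\mu)/(A-\mu)$ are independent $\mathrm N(0,\nu^{-2})$. In these coordinates, $\{|T|>\eta\}$ is a set $\mathcal E_\eta\subset\mathbb R^n$ that does not depend on $\nu$. It shrinks to the point $(1,\dots,1)$ as $\eta\to\infty$. The error probability is zero at $\nu=0$ for large $\eta$, and otherwise equals
$$(2\pi)^{-n/2}\int_{\mathcal E_\eta}|\nu|^ne^{-\nu^2\|s\|^2/2}\,\mathrm ds.$$
Its supremum over $\nu$ is asymptotic to $(2\pi e)^{-n/2}\operatorname{vol}(\mathcal E_\eta)$. To see this, maximize the integrand for an upper bound and take $\nu=1$ for a lower bound. Averaging over $\nu\sim\mathrm N(0,1)$ instead gives
$$\Pr(|T_n|>\eta)=(2\pi)^{-n/2}\,\mathrm E|Z|^n\int_{\mathcal E_\eta}(1+\|s\|^2)^{-(n+1)/2}\,\mathrm ds.$$
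The ratio of the two probabilities tends to the stated constant. Both claims follow, because $\Pr(|T_d|>\eta)$ is asymptotic to a multiple of $\eta^{-d}$ for each $d>0$. ∎

### Theorem 4

*Proof.* Fix $\tau\in(0,1)$, and choose $A-\mu=\sigma\tau\sqrt{n/\{m(1-\tau^2)\}}$. The $t$-statistic of the $n+m$ values then converges in distribution to $W=\sqrt{1-\tau^2}\,Z+\sqrt m\,\tau$. At $\tau=0$ we have $\Pr(|W|>z)=\alpha$. For small $v=z\tau>0$, the derivative of this probability in $\tau$ has the sign of
$$\frac{\sqrt m\,v}{1-v^2/z^2}-\operatorname{artanh}\frac v{\sqrt m}.$$
This is $(m-1)v/\sqrt m+\mathcal O(v^3)$ for $m\ge2$, and $(z^{-2}-1/3)v^3+\mathcal O(v^5)$ for $m=1$. Under either hypothesis it is positive for small $v$. So $\Pr(|W|>z')>\alpha$ for some $\tau$ and some $z'>z$, and then $\eta^{(m)}_{\alpha,n}>z'$ for all large $n$.

For Note 4, take $x>\sqrt m$ and $\tau=\sqrt m/x$. Then $\Pr(W>x)=1-\Phi(\sqrt{x^2-m})$. ∎

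### Corollary 1

*Proof.* Let $\Pi$ be the projection onto the $(n+1)$-dimensional orthogonal complement $\mathcal V$ of the untested columns. Let $\mathbf b$ be the unit vector along the projection of the tested column. Let $\mathbf d$ be the unit vector along $\Pi\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\langle\mathbf b,\mathbf d\rangle^2=(h_1-h_0)/(1-h_0)=1/(n+1)$. So $\mathcal V$ has an orthonormal basis whose last vector is $\pm\mathbf d$, and in which $\mathbf b=(1,\dots,1)/\sqrt{n+1}$.

The regression $t$-statistic is the one-sample $t$-statistic of the coordinates of the projected errors in this basis. The first $n$ basis vectors are orthogonal to both $\mathbf e_j$ and $\mathbf d$. Hence the first $n$ coordinates are independent $\mathrm N(0,\sigma^2)$ variables, and they are independent of the last. Theorem 1 now applies. ∎
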